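# The limit of postponing: a √n lower bound for every choice of penalty parameter and step length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much an interior-point method for linear programming can gain from the best possible choice of its penalty parameters and steplengths. We consider methods that start at the central point $x=z=e$, solve Newton systems exactly, and treat alike any two variables that the previous solves have not distinguished. Their scalar parameters are arbitrary and may be chosen with knowledge of the optimal solution. No neighborhood of the central path is imposed.

On an explicit planar minimum cost flow problem with $n$ arcs and unit costs, every such method needs at least $\sqrt n/8$ successive solves to halve the error in the objective. For general programs with $n$ variables, the worst-case number of successive solves needed to reduce the duality gap by a factor $\varepsilon\le 1/4$ is $\Theta(\min\{n,\sqrt n\log(1/\varepsilon)\})$, even if exact leverage scores are available. On the network we also prove an $\Omega(\sqrt n)$ bound for arbitrary directions, provided that the iterates are feasible, stay in a two-sided neighborhood with nonincreasing gap, and grow by at most a constant factor per step.

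## 1. Introduction

A primal-dual iteration solves a Newton system and uses two numbers, the penalty parameter $\mu$ and the steplength $\alpha$. With $n$ variables, a fixed rule for these numbers reduces the duality gap by a factor $\varepsilon$ in $\mathcal O(\sqrt n\log(1/\varepsilon))$ iterations [11]. Adaptive rules such as Mehrotra's [10] do far better in practice.

Villas-Bôas and Perin [15] observed that the next iterate is a polynomial in $\mu$ and $\alpha$ whose coefficients can be computed first. The two numbers can then be chosen by optimization, at the price of extra system solves. They found that this often saves iterations, but not enough to repay the solves.

Here we determine the most that such choices can achieve in the worst case. We let the whole sequence of parameters be optimized at once, by someone who knows the solution. Steplengths may exceed one, penalty parameters may be negative, all earlier directions may be recombined, and the iterates may come arbitrarily close to the boundary. We keep one property of the usual methods: the same formulas are applied to every coordinate.

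Under this assumption, in exact arithmetic and from the central point $x=z=e$, the factor $\sqrt n$ cannot be removed, even for planar network flow problems with unit costs (Theorem 4). For general programs the classical bound cannot be improved until it reaches the order of $n$ (Theorems 8 and 9). This remains true if the method reweights the variables by exact leverage scores, the device used by Lee and Sidford [9]. Hence the greedy postponed choice in a small Euclidean neighborhood is worst-case optimal in this class, up to a constant, for $e^{-\sqrt n}\le\varepsilon\le1/4$.

Earlier lower bounds concern particular algorithms, or iterates confined to a neighborhood of the central path.

- Todd and Ye [14] proved that a family of long-step methods may need $\Omega(n^{1/3})$ iterations for a constant reduction of the gap.
- Deza, Nematollahi and Terlaky [6] used repeated constraints to give the central path a number of sharp turns within polylogarithmic factors of $\sqrt n$.
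- Mut and Terlaky [12] obtained $n^{1/2-\delta}$ iterations, for each $\delta>0$, for a variant of the Mizuno–Todd–Ye method.
- Allamigeon, Benchimol, Gaubert and Joswig [2] proved exponential bounds for trajectories in a wide neighborhood. These need enormous coefficients and do not address the factor $\sqrt n$.

We know of no published bound of order $\sqrt n$ that holds for all parameter choices without a neighborhood. An argument that hides the instance from the algorithm does not give one, because our parameters may depend on the entire instance.

Our proof adapts the chain argument for first-order methods [13][3], in which each gradient reaches one new coordinate. A Newton solve is a global operation and normally reaches all coordinates at once. We prevent this by nesting balanced Wheatstone bridges. No current enters the interior of a bridge until an earlier solve has unbalanced it, and each bridge that is opened admits only two more units of flow. The nesting resembles Zadeh's network [18], and our parallel arcs play the role of the repeated constraints of [6].

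The programs we construct are not hard for all algorithms. Presolving, random sketching and changes to the instance are outside our class. In particular, the $\tilde{\mathcal O}(\sqrt n)$ Laplacian solves of Daitch and Spielman [5] have been reduced, for networks with small data, by methods that add arcs and perturb the problem [4]. Theorem 4 shows that some departure from our class is necessary for such a gain.

Section 2 defines the class of methods and section 3 gives the chain argument. Section 4 treats the network. Section 5 proves a second bound on the same network, which allows random and inexact directions but requires a neighborhood. Section 6 settles the dependence on $\varepsilon$, and section 7 covers self-dual and infeasible methods.

## 2. Parameterizations in a primal-dual context

Products, quotients and inequalities of vectors are componentwise, and $e$ is the vector of ones. A linear program with a given central point can be rescaled so that this point is $x=z=e$. We therefore consider *normalized* programs

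$$\min\{e^Tx : Ax=Ae,\ x\ge0\},\tag{1}$$

where $A$ has full row rank. Let $L$ be the null space of $A$ and $P$ the orthogonal projector onto $L$. The primal feasible points are the $x\ge 0$ in $e+L$, and the dual feasible slacks are the $z\ge0$ in $e+L^\perp$. The gap of a feasible pair is

$$x^Tz=e^Tx+e^Tz-n.$$

It equals $n$ at the start, and it bounds the *error* $e^Tx-\mathrm{opt}$ from above.

A *Newton system* with data $u,v,r\in\mathbb R^n$ is

$$\delta x\in L,\qquad \delta z\in L^\perp,\qquad u\,\delta x+v\,\delta z=r.\tag{2}$$

We require it to be nonsingular, which is the case when $u,v>0$.

A *run* is a sequence of *rounds*, defined as follows.

- Two indices are *tied* if every vector $\delta x$ or $\delta z$ computed so far has equal entries at both. Initially all indices are tied.
- A vector is *admissible* if it has equal entries at tied indices.
- A round solves any finite number of systems (2) whose data are admissible at the beginning of the round.
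- The output consists of vectors that are admissible after the last round.

The admissible vectors include $e$ and all computed directions. They are closed under linear combinations and under applying one function, of any number of arguments, to all coordinates. The coefficients and the functions may depend in any way on the program.

The first degree parameterization of [15] takes one round per iteration. It uses $u=z$ and $v=x$, with right hand sides $e$ and $xz$. Then $x+\alpha\,\delta x(\mu)$ and $z+\alpha\,\delta z(\mu)$ are admissible for all real $\mu$ and $\alpha$. The second degree parameterization takes two rounds, the second one for the coefficients of $\delta x(\mu)\delta z(\mu)$.

The definition also covers the correctors of Mehrotra [10] and Gondzio [7], at one round each, and Taylor expansions, at one round per order. It covers the directions of Ai and Zhang [1], primal barrier steps, and separate primal and dual steplengths.

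In a run *with leverage scores*, each system with $u,v>0$ also returns the diagonal of

$$D^{1/2}A^T(ADA^T)^{-1}AD^{1/2},\qquad D=\operatorname{diag}(v/u).$$

This matrix is the orthogonal projector onto $D^{1/2}L^\perp$. Its diagonal counts as a computed vector and may break ties.

## 3. Chained programs

Partition the indices into blocks $B_0,B_1,\dots$, where $B_0$ may be empty. Let $V_j$ be the space of vectors that are constant on $\bigcup_{i>j}B_i$. Thus $V_0\subseteq V_1\subseteq\cdots$, and each $V_j$ is closed under products.

We call $L$ *chained* if it is an orthogonal direct sum $L_0\oplus L_1\oplus\cdots$ with

$$L_j\subseteq V_{j+1}\quad(j\ge0),\qquad L_j\perp V_{j-1}\quad(j\ge1).\tag{3}$$

The second condition says that the vectors of $L_j$ vanish on $B_0,\dots,B_{j-1}$ and have sum zero.

**Lemma 1.** *Let $L$ be chained and put $W_k=V_k+L_0+\dots+L_k$.*

*(a) $W_k$ is contained in $V_{k+1}$. It is invariant under $P$ and under multiplication by any $u\in V_k$.*

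*(b) After $k$ rounds of a run, every admissible vector lies in $V_k$.*

**Proof:** The inclusion follows from (3). For $j>k$, the space $L_j$ is orthogonal to $V_k$ and to $L_0,\dots,L_k$, hence to $W_k$. Therefore

$$PW_k\subseteq L_0+\dots+L_k\subseteq W_k.$$

Let $u\in V_k$ have the value $\bar u$ outside $B_0\cup\dots\cup B_k$. For $w\in W_k$, the vector $uw-\bar uw$ is supported on $B_0\cup\dots\cup B_k$, so it lies in $V_k$. This proves (a).

For (b) we use induction. Initially the admissible vectors are the multiples of $e$. Suppose that (b) holds for $k$, and consider a system of the next round, so that $u,v,r\in V_k$. With $\delta x=Pw$ and $\delta z=w-Pw$, it reads

$$Mw:=u\,(Pw)+v\,(w-Pw)=r.$$

The map $M$ is injective, and by (a) it maps $W_k$ into itself. It is therefore a bijection of $W_k$. Since $r\in W_k$, the vectors $w,\delta x,\delta z$ lie in $W_k\subseteq V_{k+1}$. So all indices in the blocks after $B_{k+1}$ remain tied. ∎

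Leverage scores could break all ties at once, because the diagonal of $P$ need not be constant. We remove this possibility by pairing $L$ with its complement.

**Lemma 2.** *Let $L\subseteq\mathbb R^\nu$ be chained, and consider the normalized program in $\mathbb R^{2\nu}$ with null space*

$$\tilde L=\{(x',x''): x'+x''\in L,\ x'-x''\in L^\perp\}.$$

*After $k$ rounds of a run with leverage scores, every admissible vector has the form $(w,w)$ with $w\in V_k$.*

**Proof:** This is true for $k=0$. Assume it for $k$, and take a system with data $(u,u),(v,v),(r,r)$, where $u,v,r\in V_k$. The orthogonal map

$$(x',x'')\mapsto (x'+x'',\,x'-x'')/\sqrt2$$

takes $\tilde L$ to $L\times L^\perp$ and commutes with multiplication by $(u,u)$ and $(v,v)$. The system splits into one for $L$ and one for $L^\perp$, the latter with right hand side zero. Its solution is thus $(\delta x,\delta x),(\delta z,\delta z)$, where $\delta x,\delta z$ solve (2) for $L$. These lie in $V_{k+1}$, as in Lemma 1.

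Now let $u,v>0$, and let $Q$ and $Q'$ be the orthogonal projectors onto $D^{1/2}L^\perp$ and $D^{1/2}L$. By the same splitting, both copies of index $i$ have leverage score $(Q_{ii}+Q'_{ii})/2$.

Since $W_k$ is invariant under $P$, each of $L$ and $L^\perp$ is the sum of its intersections with $W_k$ and $W_k^\perp$. The matrix $D^{1/2}$ preserves $W_k$. It acts as a scalar on $W_k^\perp$, whose vectors vanish on $B_0,\dots,B_k$. Hence $Q=I-P$ and $Q'=P$ on $W_k^\perp$.

The symmetric matrix $Q+Q'-I$ therefore vanishes on $W_k^\perp$. It is a linear combination of matrices $ww^T$ with $w\in W_k\subseteq V_{k+1}$, so its diagonal lies in $V_{k+1}$. ∎

## 4. A planar network

Fix an integer $q\ge2$ and put $K=2q-1$. A *diode* from a node $a$ to a node $b$ consists of a new *middle node*, one *lead arc* from $a$ to the middle node, and $K$ parallel *return arcs* from $b$ to the middle node.

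The network $G_q$ has terminals $s_j,t_j$ for $1\le j\le q+1$. Its arcs are divided into levels.

- Level $0$ consists of $2q$ internally disjoint directed paths from $s_1$ to $t_1$, each with $4q$ arcs.
- Level $j$, for $1\le j\le q$, consists of four diodes, numbered as follows:

$$1:\ s_j\Rightarrow s_{j+1},\qquad 2:\ t_{j+1}\Rightarrow t_j,\qquad 3:\ t_j\Rightarrow s_{j+1},\qquad 4:\ t_{j+1}\Rightarrow s_j .$$

There are $n=8q^2+8q^2=16q^2$ arcs. Level $j$ forms a quadrilateral $s_j,s_{j+1},t_j,t_{j+1}$. Drawing level $j+1$ inside it, and level $0$ outside level $1$, shows that $G_q$ is planar.

We take (1) with $A$ the node-arc incidence matrix, with $+1$ at tails and one row deleted. This is an uncapacitated minimum cost flow problem. Its costs are one, and its supplies are integers of absolute value at most $2\sqrt n$. The space $L$ consists of the circulations.

Let $\delta\in L$. In a diode, call the value $\varphi$ of $\delta$ on the lead arc the *current*. The values on the return arcs add up to $-\varphi$. So the diode carries $\varphi$ from $a$ to $b$ and contributes nothing to $e^T\delta$.

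Write $\varphi_1,\dots,\varphi_4$ for the currents of level $j$. Conservation at the terminals, applied from level $q$ outwards, gives numbers $f_1,\dots,f_{q+1}$ with $f_{q+1}=0$ and

$$f_j=\varphi_1-\varphi_4=\varphi_2-\varphi_3,\qquad f_{j+1}=\varphi_1+\varphi_3=\varphi_2+\varphi_4 .\tag{4}$$

Here $f_j$ is the flow from $s_j$ to $t_j$ through levels $j,\dots,q$. The paths of level $0$ carry $-f_1$ in total.

If $x=e+\delta$ is feasible, every current is at least $-1$. Consequently

$$e^Tx=n-\sqrt n\,f_1,\qquad f_j=f_{j+1}-\varphi_3-\varphi_4\le f_{j+1}+2.\tag{5}$$

**Lemma 3.** *The space of circulations of $G_q$ is chained, with $B_j$ the set of arcs of level $j$.*

**Proof:** For $\varphi\in\mathbb R^4$ and $j\ge1$, let $[\varphi]_j$ be the vector supported on level $j$ that has value $\varphi_i$ on the lead arc of diode $i$ and $-\varphi_i/K$ on its return arcs. Then

$$[\varphi]_j^T[\varphi']_j=(1+1/K)\,\varphi^T\varphi'.$$

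So the vectors

$$h_j=[1,1,1,1]_j,\qquad d_j=[1,1,-1,-1]_j,\qquad g_j=[1,-1,-1,1]_j$$

are mutually orthogonal. Let $h_0$ equal $-1/q$ on level $0$ and zero elsewhere. For $0\le j<q$, the vector

$$a_j=h_j+d_{j+1}$$

is a circulation with $f_{j+1}=2$ and all other $f_i$ equal to zero. The $a_j$ are mutually orthogonal.

Let $C_j$ be the space of circulations supported on level $j$. The vectors of $C_0$ have sum zero, so they are orthogonal to $h_0$. For $j\ge1$, a vector of $C_j$ has $f_j=f_{j+1}=0$. By (4) it is a multiple of $g_j$ plus a vector supported on return arcs, with sum zero in each diode. It is therefore orthogonal to $h_j$ and $d_j$.

Subtracting $\sum_j (f_{j+1}/2)\,a_j$ from a circulation makes all $f_i$ vanish, and the remainder lies in $C_0+\dots+C_q$. Hence $L$ is the orthogonal sum of the spaces

$$L_j=C_j+\mathbb Ra_j\quad(j<q),\qquad L_q=C_q.$$

The vectors of $L_j$ are supported on levels $j$ and $j+1$, and they have sum zero when $j\ge1$. This gives (3). ∎

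**Theorem 4.** *The flow problem on $G_q$ has optimal value $n/2$. After $k$ rounds of any run, every admissible feasible flow satisfies*

$$e^Tx\ge n-2k\sqrt n .$$

*In particular, at least $\sqrt n/8$ rounds are needed to halve the initial error, or to bring the gap down to $n/4$.*

**Proof:** By (5) we have $f_1\le2q$, so $e^Tx\ge n/2$. To attain this value, take at level $j$

$$\varphi_3=\varphi_4=-1,\qquad \varphi_1=\varphi_2=2(q-j)+1\le K.$$

Spread $-\varphi_i$ equally over the return arcs of diode $i$, and put $x=0$ on level $0$.

The stated inequality is now clear for $k\ge q$, so let $k<q$. By Lemmas 1 and 3, the vector $\delta=x-e$ is constant on level $k+1$. Its sum over a diode is zero, so it vanishes on that level. Thus $f_{k+1}=0$, and (5) gives $f_1\le2k$. ∎

Note that the first degree parameterization therefore needs $\sqrt n/8$ iterations and the second degree one needs $\sqrt n/16$, for every sequence of real pairs $(\mu,\alpha)$. The short-step method reaches the gap $n/4$ in $\mathcal O(\sqrt n)$ iterations, so the order is exact.

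## 5. Neighborhoods of the central path

Theorem 4 relies on exact ties. We now show that $G_q$ remains difficult without them, if the products $x_iz_i$ are bounded on both sides.

Let $\Gamma\ge1$ be an integer. Call a feasible pair *$\Gamma$-centered* if $1/\Gamma\le x_iz_i\le\Gamma$ for all $i$. The numbers $f_j$ refer to the circulation $x-e$.

**Lemma 5.** *If $(x,z)$ is $\Gamma$-centered and $f_J\ge28\Gamma^2$, then $f_i\ge f_J+J-i$ for $2\le i\le J$.*

**Proof:** Write $z=e-A^Ty$, with potential zero at the node whose row was deleted. In a diode from $a$ to $b$, let $p=1+\varphi$ be the flow on the lead arc and let $\psi=y_a-y_b$. The return arcs share one dual slack $z_{\rm ret}$, and

$$\psi=z_{\rm ret}-z_{\rm lead}.$$

The mean flow on the return arcs is $1-\varphi/K$. It is always at most $2$, and it is at least $1/2$ when $p\le 2$. Hence $z_{\rm ret}\ge1/(2\Gamma)$ always, and $z_{\rm ret}\le2\Gamma$ when $p\le2$. Also $0<z_{\rm lead}\le\Gamma/p$. Therefore

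$$p\ge4\Gamma^2\ \Rightarrow\ \psi\ge\frac1{4\Gamma},\qquad p\ge\frac12\ \Rightarrow\ \psi>-2\Gamma,\qquad p\le2\ \Rightarrow\ \psi\le2\Gamma.\tag{6}$$

Put $U_j=y_{s_j}-y_{t_j}$. At level $j$ the potentials satisfy

$$U_j=U_{j+1}+\psi_1+\psi_2=\psi_1-\psi_3,\qquad \psi_1+\psi_4=\psi_2+\psi_3=-U_{j+1}.\tag{7}$$

By (4), the flows satisfy $f_j=p_1-p_4=p_2-p_3$ and

$$f_{j+1}+2=p_1+p_3=|f_j|+\min(p_1,p_4)+\min(p_2,p_3).\tag{8}$$

In particular $p_1,p_2\ge f_j$, so (6) and (7) give

$$f_j\ge4\Gamma^2\ \Rightarrow\ U_j\ge U_{j+1}+\frac1{2\Gamma}.\tag{9}$$

Let $l\ge J$ be the first index with $f_{l+1}<4\Gamma^2$. By (5), $f$ drops by at most $2$ per level, so $l-J\ge12\Gamma^2$. At level $l$ we have $p_1\ge4\Gamma^2$ and $p_3=f_{l+1}+2-p_1<2$. Thus $U_l=\psi_1-\psi_3\ge-2\Gamma$. Applying (9) at levels $l-1,\dots,J$ gives $U_J\ge4\Gamma$.

We finish by downward induction. Suppose that $i\ge2$, $U_{i+1}\ge4\Gamma$ and $f_{i+1}\ge28\Gamma^2$. By (7), each of the pairs $(\psi_1,\psi_4)$ and $(\psi_2,\psi_3)$ of level $i$ has a member at most $-2\Gamma$. By (6), both minima in (8) are less than $1/2$. Hence $|f_i|\ge f_{i+1}+1$.

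Equation (8) at level $i-1$ gives $f_i\ge-2$, so in fact $f_i\ge f_{i+1}+1$. Then (9) gives $U_i\ge4\Gamma$, and the induction continues. ∎

**Theorem 6.** *Let $x^0=e,x^1,\dots,x^k$ be feasible flows on $G_q$. Suppose that for each $l<k$ the flow $x^l$ belongs to a $\Gamma$-centered pair and $x^{l+1}\le\Gamma x^l$. Then*

$$e^Tx^k\ge n-60\,\Gamma^3k\sqrt n .$$

**Proof:** We may assume $k\ge1$. Let $J_l$ be the largest $j$ with $f_j(x^l)\ge28\Gamma^2$, or $J_l=1$ if there is none. We claim that

$$f_{J_l+1}(x^{l+1})\le30\Gamma^3\qquad(l<k).\tag{10}$$

If $J_l=q$, the left side is zero. Otherwise (8) shows that, at level $J_l+1$, the flow $x^l$ has $p_1\le30\Gamma^2$. So $x^{l+1}$ has $p_1\le30\Gamma^3$ at that level, which proves (10).

Suppose that $l+1<k$ and $J_{l+1}>J_l$. Lemma 5, applied to $x^{l+1}$ with $i=J_l+1$, shows that the left side of (10) is at least $J_{l+1}-J_l$. Since $J_0=1$, it follows that $J_{k-1}\le1+30\Gamma^3(k-1)$. By (5) and (10),

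$$f_1(x^k)\le30\Gamma^3+2J_{k-1}\le60\Gamma^3k.\qquad∎$$

To apply the theorem, fix $\beta\in(0,1)$ and write $\bar\mu=x^Tz/n$. Suppose that the iterates are feasible and satisfy

$$\bar\mu\le1,\qquad \beta\bar\mu e\le xz\le\bar\mu e/\beta.$$

This includes the Euclidean and $l_\infty$ neighborhoods of any fixed radius less than one. Suppose also that each step has $\alpha(z\,\delta x+x\,\delta z)\le\bar\mu e/\beta$. Then the new iterate $(\hat x,\hat z)$ satisfies

$$\hat x/x+\hat z/z\le(2+\beta^{-2})\,e.$$

The hypotheses of Theorem 6 hold with $\Gamma=\lceil4/\beta^2\rceil$ until the gap falls below $n/4$. That takes at least $\sqrt n/(240\Gamma^3)$ steps. Here the directions may be random, inexact in the complementarity equation, or chosen separately for each coordinate.

## 6. Complexity results for arbitrary accuracy

In $G_q$, each diode has its own supply of about $\sqrt n$ return arcs, and this limits the chain to about $\sqrt n$ levels. With a general matrix all levels can share one supply.

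Let $\nu\ge16$ and define

$$N=\lfloor\nu/4\rfloor,\qquad \ell=\lfloor\sqrt\nu/2\rfloor,\qquad \rho=1-1/\ell,\qquad \nu_j=\nu-2j.$$

Then $\ell\ge2$, and $\nu_j\ge2\ell^2$ for $j\le N$. Take $B_0=\emptyset$ and $B_j=\{2j-1,2j\}$ for $1\le j\le N$. The remaining indices of $\{1,\dots,\nu\}$ form $B_{N+1}$.

For $1\le j\le N$ we define two vectors, reusing the letters of section 4. The vector $h_j$ is $0$ before $B_j$, is $\nu_j/2$ on $B_j$, and is $-1$ after $B_j$ (a Helmert contrast). The vector $d_j$ is $(-1,1)$ on $B_j$ and zero elsewhere. The vectors $e,h_1,\dots,h_N,d_1,\dots,d_N$ are mutually orthogonal. Put

$$a_0=-e+\beta_1d_1,\qquad a_j=h_j+\beta_{j+1}d_{j+1}\quad(1\le j<N),\qquad a_N=h_N,$$

where

$$\beta_1=1+\frac{\nu_1}{2\ell},\qquad \beta_j=\rho\Big(\ell+\frac{\nu_j}2\Big)\quad(j\ge2).$$

The $a_j$ are mutually orthogonal and the spaces $L_j=\mathbb Ra_j$ satisfy (3). So their sum $L$ is chained.

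**Lemma 7.** *The normalized program with null space $L$ has a feasible point $\bar x$ with $e^T\bar x=\nu/2$. If $k<N$ and $x\in V_k$ is feasible, then*

$$e^Tx-\frac\nu2\ \ge\ \frac\nu2\,\rho^{2k}.$$

**Proof:** Write $x=e+\sum_j\lambda_ja_j$ and $\sigma_j=1-\lambda_0-\dots-\lambda_j$. Then $e^Tx=\nu\sigma_0$. The entries of $x$ on $B_{N+1}$ equal $\sigma_N$, and its two entries on $B_j$ are

$$\sigma_{j-1}+\frac{\nu_j}2\lambda_j\mp\beta_j\lambda_{j-1}.\tag{11}$$

Define $\bar x$ by $\bar\lambda_0=1/2$ and $\bar\lambda_j=\rho^{j-1}/(2\ell)$ for $j\ge1$. Then $\bar\sigma_j=\rho^j/2$. The choice of $\beta_j$ makes the first entry in (11) zero, and the second is then positive. So $\bar x$ is feasible and has value $\nu/2$.

For the given $x$, put $\omega_j=\sigma_j-\bar\sigma_j$ and $\eta_j=\bar\lambda_j-\lambda_j$. Then $\omega_0=\eta_0$ and $\omega_j=\omega_{j-1}+\eta_j$. We must show that $\omega_0\ge\rho^{2k}/2$. The inequality $x_{2j-1}\ge0=\bar x_{2j-1}$ reads

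$$\eta_j\le\frac2{\nu_j}\,(\omega_{j-1}+\beta_j\eta_{j-1}).\tag{12}$$

Let $E_j=(1+1/\ell)^{j+1}\max(\omega_0,0)$. We claim that

$$\omega_{j-1}\le E_j,\qquad \ell\eta_j\le E_j\qquad(1\le j\le N).$$

For $j=1$, inequality (12) gives $\ell\eta_1\le(1+4\ell/\nu_1)\,\omega_0$, and $4\ell/\nu_1\le2/\ell$. So the claim holds.

Assume it for some $j<N$. Then $\omega_j\le(1+1/\ell)E_j=E_{j+1}$. Using (12) and $2\ell/\nu_{j+1}\le1/\ell$,

$$\ell\eta_{j+1}\le\frac{2\ell}{\nu_{j+1}}\,\omega_j+\rho\Big(1+\frac{2\ell}{\nu_{j+1}}\Big)\ell\eta_j\le\Big(\frac1\ell+\frac1{\ell^2}\Big)E_j+\Big(1-\frac1{\ell^2}\Big)E_j=E_{j+1}.$$

This proves the claim.

Since $x\in V_k$, its two entries on $B_{k+1}$ are equal, and (11) gives $\lambda_k=0$. If $k=0$, then $\omega_0=1/2$. If $k\ge1$, then $\rho^{k-1}/2=\ell\eta_k\le E_k$. As $(1+1/\ell)^{-1}\ge\rho$, we obtain $\omega_0\ge\rho^{2k}/2$. ∎

**Theorem 8.** *Let $n\ge32$ be even and $\ell=\lfloor\sqrt{n/8}\rfloor$. There is an explicit normalized program, with rational data, $n$ variables and $n/2$ equations, that has the following property. After $k<\lfloor n/8\rfloor$ rounds of any run with leverage scores, every admissible feasible point satisfies*

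$$e^Tx-\mathrm{opt}\ \ge\ \frac n2\Big(1-\frac1\ell\Big)^{2k}.$$

**Proof:** Take $\nu=n/2$ and form $\tilde L$ from the space $L$ above. Its dimension is $\nu$. A vector $(w,w)$ is feasible for $\tilde L$ exactly when $w$ is feasible for $L$. In particular $(\bar x,\bar x)$ is feasible, so $\mathrm{opt}\le n/2$. The result follows from Lemmas 2 and 7. ∎

For a normalized program, consider the least number of rounds of a run that outputs a feasible pair with gap at most $\varepsilon n$. Let $R(n,\varepsilon)$ be the maximum of this number over all normalized programs with $n$ variables.

**Theorem 9.** *For even $n\ge32$ and $0<\varepsilon\le1/4$, with or without leverage scores,*

$$R(n,\varepsilon)=\Theta\big(\min\{n,\ \sqrt n\,\log(1/\varepsilon)\}\big),$$

*where the implied constants are absolute.*

**Proof:** For $\ell\ge2$ we have $1-1/\ell\ge4^{-1/\ell}$. Theorem 8 then gives

$$R(n,\varepsilon)\ge\min\Big\{\Big\lfloor\frac n8\Big\rfloor,\ \frac\ell4\log_2\frac1{2\varepsilon}\Big\}.$$

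For the upper bounds we do not need leverage scores. We use the classical short-step result [16, Chapter 5]. Let $(x,z)$ be strictly feasible with $\|xz-\bar\mu e\|\le0.4\bar\mu$, where $\bar\mu=x^Tz/n$. Then the full Newton step with $\mu=(1-0.4/\sqrt n)\bar\mu$ gives another such pair, with gap $n\mu$. So $\mathcal O(\sqrt n\log(1/\varepsilon))$ rounds suffice.

It remains to show that $n-1$ rounds suffice. The argument is a form of color refinement [8]. Let $V$ be the current space of admissible vectors. If $Pr\notin V$ for some $r\in V$, solve (2) with $u=v=e$ and this $r$. Then $\delta x=Pr$ splits a class of tied indices.

After at most $n-1$ such rounds we have $PV\subseteq V$. Averaging over the classes is the orthogonal projection onto $V$, so it commutes with $P$. It also fixes $e$ and preserves sums and nonnegativity. It therefore maps an optimal pair to an admissible optimal pair. ∎

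Note that the last argument only shows why lower bounds in this model must stop at $n$. It is not an efficient algorithm.

The other upper bound is attained by the greedy first degree rule of [15], used with the neighborhood in the proof, because the short step is always one of its candidates. For $e^{-\sqrt n}\le\varepsilon\le1/4$, that rule is thus within a constant factor of the best worst-case performance in the class.

## 7. Self-dual framework

Self-dual and infeasible methods solve systems of the form

$$\delta x-\xi\in L,\qquad \delta z-\zeta\in L^\perp,\qquad u\,\delta x+v\,\delta z=r.$$

If $\xi$ and $\zeta$ are admissible, this is a system (2) for $(\delta x-\xi,\ \delta z-\zeta)$, with the admissible right hand side $r-u\xi-v\zeta$.

In an infeasible method, $\xi$ and $\zeta$ are multiples of $e-x$ and $e-z$. In the embedding of Ye, Todd and Mizuno [17], which is the one used in [15], the initial point $x_0,z_0$ with $\tau_0=\theta_0=1$ gives

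$$\xi=\delta\tau\,e+\delta\theta\,(x_0-e),\qquad \zeta=\delta\tau\,e+\delta\theta\,(z_0-e).$$

The remaining equations only determine scalars, and scalars are free in a run.

Both kinds of method are therefore runs, provided that $x_0$ and $z_0$ are admissible. This holds for multiples of $e$. It holds after one round for Mehrotra's initial point [10], which consists of $e-Pe$ and $Pe$ shifted by multiples of $e$.

When the embedding starts at $x_0=z_0=e$, the point $x/\tau$ is feasible, and Theorems 4 and 8 apply to it directly. In the other cases the iterates need not be feasible, and we use the following version of Theorem 4.

**Theorem 10.** *Let $x\ge0$ be admissible after $k<q$ rounds of a run on $G_q$. Let $\Delta$ be the sum, over all nodes, of the absolute violations of flow conservation by $x$. Then*

$$e^Tx\ge n-2\sqrt n\,(k+\Delta).$$

**Proof:** Put $\delta=x-e$. The net outflows of $\delta$ at the nodes have absolute values adding up to $\Delta$. Let $S$ consist of $s_1,\dots,s_{k+1}$ and the middle nodes of diodes 1, 3 and 4 of levels $1,\dots,k$.

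Exactly $2k$ arcs enter $S$, namely the lead arcs of diodes 3 and 4, and $\delta\ge-1$ on each. The arcs that leave $S$ are the first arcs of the paths of level $0$, together with $K+1$ arcs of level $k+1$. By Lemmas 1 and 3, $\delta$ is constant on level $k+1$. Its sum over those $K+1$ arcs therefore equals its inflow at a middle node of level $k+1$, which is a node outside $S$.

It follows that the sum $F$ of $\delta$ over the first arcs of the paths satisfies $F\ge-2k-\Delta$.

Each path has $\sqrt n$ arcs, and $\delta$ changes along it only by the violations at its interior nodes. The sum of $\delta$ over a diode is, up to sign, the violation at its middle node. Hence

$$e^T\delta\ge\sqrt n\,F-\sqrt n\,\Delta\ge-2\sqrt n\,(k+\Delta).\qquad∎$$

## 8. Conclusions

Postponing the choice of $\mu$ and $\alpha$ can save iterations on particular problems, as the experiments in [15] show. It cannot change the order of the worst case. For exact Newton methods that start at $x=z=e$ and treat coordinates alike, optimizing over all parameter sequences still leaves $\Omega(\sqrt n)$ successive solves on a planar network. On general programs it leaves $\Omega(\min\{n,\sqrt n\log(1/\varepsilon)\})$. An iteration that performs $d$ successive solves divides these bounds by at most $d$.

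Two questions remain open here. We obtain the factor $\log(1/\varepsilon)$ for general matrices, and we do not know whether it is necessary for networks. Also, we allow random directions only under the neighborhood and growth conditions of Theorem 6, and we do not know how far those conditions can be relaxed.
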